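# A Short Proof of the Conic Representation of Ambiguous Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear joint chance constraints that must hold for all distributions with a given mean, a given support set and a given bound on their dispersion. Hanasusanto, Roitch, Kuhn and Wiesemann showed that, under a Slater condition, such a constraint is equivalent to an explicit conic system if *(i)* the technology matrix is constant, *(ii)* the support set is a closed convex cone, and *(iii)* the dispersion function is cone-convex and positively homogeneous. We give a short proof of this theorem, with the same assumptions, the same conic system and every risk level in $[0,1)$. The proof consists of a rescaling of atoms, a single finite-dimensional separation and Markov's inequality. It uses no duality theory for moment problems, no finite reduction theorem, and no perspective or conjugate functions.

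## 1 Introduction

A decision $x\in\mathbb R^n$ taken under uncertainty is often acceptable only if several safety conditions are likely to hold together. Chance constraints, which go back to Charnes and Cooper [4], express this requirement through a lower bound $1-\epsilon$ on the probability of safe operation. When the distribution of the random vector $\tilde\xi$ is only known to lie in an ambiguity set $\mathcal P$, a cautious decision maker imposes the *pessimistic joint chance constraint*

$$\inf_{\mathbb P\in\mathcal P}\ \mathbb P\big[T(x)\tilde\xi<u(x)\big]\ \ge\ 1-\epsilon. \tag{PCC}$$

For a single safety condition and known mean and covariance, El Ghaoui *et al.* [5] obtain an exact conic reformulation. Several safety conditions are harder to handle. Zymler *et al.* [15] derive convex approximations that become essentially exact when certain scaling parameters are chosen optimally, but the joint problem in the decisions and the parameters is nonconvex. Küçükyavuz and Jiang [10] survey the area.

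Hanasusanto *et al.* [8, Theorem 2] identify a setting in which the joint constraint has an exact conic representation: the matrix $T$ is constant, the support set is a cone, and $\mathcal P$ prescribes the mean and bounds a convex, positively homogeneous dispersion measure. Their proof first dualizes the moment problem using Shapiro [12]. It returns to discrete distributions through an extension of the duality scheme of Beck and Ben-Tal [1] to unbounded sets. It then convexifies the resulting problem with perspective functions, as in Gorissen *et al.* [6], and shows that the convex problem is solvable. A further dualization, an inf-convolution formula and a complementary slackness argument finally produce the conic system.

Other work offers alternatives to parts of this derivation. Xie and Ahmed [13] obtain convex reformulations for a broader class of positively homogeneous, possibly nonlinear constraints, again starting from the dual of the moment problem. Han *et al.* [7] reach a finite convex program by merging the atoms supplied by the Richter–Rogosinski theorem. Zhen *et al.* [14] replace semi-infinite duality with a general duality theory built on conjugates and perspectives.

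The purpose of this paper is to prove the theorem of [8] without these tools. The argument is a cycle of three implications.

- **Rescaling.** Under homogeneity, an atom can be moved along its ray and reweighted without changing its contribution to the mean or the dispersion. An explicit choice of weights shows that (PCC) implies a bound on a linear function of the weighted atoms.
- **Separation.** This bound places a certain point outside the interior of a finite-dimensional convex cone. One separating hyperplane then solves the conic system.
- **Markov's inequality.** Every solution of the conic system certifies (PCC).

The ingredients have precedents. Weighted atoms serve as variables in [6, 7, 8], and the fact that the probabilities drop out of the moment constraints under homogeneity is visible in [8, problem (36)]. Our separation step follows the textbook proof of conic duality [2]. Bounding a probability by the expectation of a majorant is the classical method behind Chebyshev-type inequalities; see Marshall and Olkin [11] and Isii [9]. The simplification comes from eliminating the probabilities *before* any duality argument and from using discrete distributions only as test cases. We never have to show beforehand that they are extremal, or that an optimal solution exists. We are not aware of an earlier proof along these lines. The complexity results and the optimistic chance constraints of [8] are not treated here.

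Section 2 states the assumptions, and Section 3 presents the results. The proofs are collected in the appendix.

**Notation:** The dual of a cone $\mathcal K$ is $\mathcal K^*=\{y: y^\top z\ge0\ \ \forall z\in\mathcal K\}$. A cone $\mathcal D$ is proper if it is closed, convex, pointed and has nonempty interior. We write $v\preceq_{\mathcal D}w$ if $w-v\in\mathcal D$ and $v\prec_{\mathcal D}w$ if $w-v\in\operatorname{int}\mathcal D$. All other vector inequalities are componentwise. The unit point mass at $\xi$ is $\delta_\xi$. We set $\mathcal I=\{1,\dots,m\}$ and $\mathcal I_0=\mathcal I\cup\{0\}$.

## 2 Model Formulation

Fix a risk level $\epsilon\in[0,1)$, an affine map $u:\mathbb R^n\to\mathbb R^m$ and a proper cone $\mathcal D\subseteq\mathbb R^\ell$. Given a support set $\Xi\subseteq\mathbb R^k$, a mean $\mu\in\mathbb R^k$, a dispersion function $d:\mathbb R^k\to\mathbb R^\ell$ and a bound $\sigma\in\mathbb R^\ell$, the ambiguity set is

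$$\mathcal P=\Big\{\mathbb P\in\mathcal P_0(\Xi):\ \mathbb E_{\mathbb P}[\tilde\xi]=\mu,\ \ \mathbb E_{\mathbb P}[d(\tilde\xi)]\preceq_{\mathcal D}\sigma\Big\}. \tag{1}$$

Here $\mathcal P_0(\Xi)$ denotes the Borel probability measures on $\Xi$, and both expectations are required to exist. The case $\ell=0$ corresponds to the absence of dispersion information.

Throughout the paper we impose the four assumptions of [8, Theorem 2], whose labels we retain.

**(D′)** The function $d$ is positively homogeneous and $\mathcal D$-convex. That is, for all $\xi,\xi'\in\mathbb R^k$, $\lambda>0$ and $\theta\in[0,1]$,
$$d(\lambda\xi)=\lambda d(\xi),\qquad d(\theta\xi+(1-\theta)\xi')\preceq_{\mathcal D}\theta d(\xi)+(1-\theta)d(\xi').$$

**(S′)** The set $\Xi$ is a closed convex cone with nonempty interior.

**(A)** We have $\mu\in\operatorname{int}\Xi$ and $d(\mu)\prec_{\mathcal D}\sigma$.

**(T)** The matrix $T(x)=T\in\mathbb R^{m\times k}$ does not depend on $x$. Its rows are $t_1^\top,\dots,t_m^\top$.

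Assumption (D′) implies that $d(0)=0$ and that

$$\operatorname{epi}(d)=\{(\zeta,\eta)\in\mathbb R^k\times\mathbb R^\ell:\ d(\zeta)\preceq_{\mathcal D}\eta\}$$

is a convex cone containing $\{0\}\times\mathcal D$.

## 3 Pessimistic Chance Constraints

Fix a decision $x$, and call a scenario $\xi\in\Xi$ *unsafe* if $t_i^\top\xi\ge u_i(x)$ for some $i\in\mathcal I$. Then (PCC) says that every $\mathbb P\in\mathcal P$ assigns probability at most $\epsilon$ to the unsafe scenarios. We first extract a necessary condition from discrete distributions (Section 3.1) and then show that it leads to the conic representation (Section 3.2).

### 3.1 The Uncertainty Quantification Problem

**Definition 1** (Splittings). *A splitting is a family $(\chi_i)_{i\in\mathcal I_0}$ of vectors in $\Xi$ such that*

$$\sum_{i\in\mathcal I_0}\chi_i=\mu\qquad\text{and}\qquad\sum_{i\in\mathcal I_0}d(\chi_i)\preceq_{\mathcal D}\sigma.$$

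By (A), the choice $\chi_0=\mu$ and $\chi_1=\dots=\chi_m=0$ is a splitting, which we call *trivial*. A splitting specifies no probabilities, and we may attach any positive ones to it.

**Lemma 1** (Rescaling). *For every splitting $(\chi_i)_{i\in\mathcal I_0}$ and all weights $p_i>0$ with $\sum_{i\in\mathcal I_0}p_i=1$, the distribution $\sum_{i\in\mathcal I_0}p_i\,\delta_{\chi_i/p_i}$ belongs to $\mathcal P$.*

If $u_i(x)>0$, then the atom $\chi_i/p_i$ violates the $i$-th safety condition precisely when $p_i\le t_i^\top\chi_i/u_i(x)$. This ratio is therefore the amount of unsafe probability that $\chi_i$ can carry, which suggests the following bound.

**Proposition 1** (Necessary Condition). *If (PCC) holds, then*

$$u(x)>0\qquad\text{and}\qquad\sum_{i\in\mathcal I}\frac{t_i^\top\chi_i}{u_i(x)}\le\epsilon\quad\text{for every splitting }(\chi_i)_{i\in\mathcal I_0}. \tag{2}$$

### 3.2 The Chance Constrained Program

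The equivalence of (a) and (c) below is [8, Theorem 2]. Statement (b) is the link between them.

**Theorem 1** (Conic Representation). *Assume (D′), (S′), (A) and (T). For every $\epsilon\in[0,1)$ and $x\in\mathbb R^n$, the following statements are equivalent.*

*(a) The chance constraint (PCC) holds.*

*(b) Condition (2) holds.*

*(c) There are $\beta\in\mathbb R^k$, $\gamma\in\mathcal D^*$, $\tau_i\in\mathbb R_+$ for $i\in\mathcal I$, and $\nu_i\in\mathbb R^k$ for $i\in\mathcal I_0$, such that*

$$\begin{aligned}
&1+\mu^\top\beta-\sigma^\top\gamma\ge1-\epsilon\\
&\nu_0-\beta\in\Xi^*\\
&\nu_i-\beta-\tau_it_i\in\Xi^*&&\forall i\in\mathcal I\\
&(-\nu_i,\gamma)\in\operatorname{epi}(d)^*&&\forall i\in\mathcal I_0\\
&\left\|\begin{pmatrix}2\\ \tau_i-u_i(x)\end{pmatrix}\right\|_2\le\tau_i+u_i(x)&&\forall i\in\mathcal I.
\end{aligned}\tag{3}$$

*If these statements hold, then (3) has a solution with $\tau_i=1/u_i(x)$ for all $i\in\mathcal I$.*

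As $u$ is affine, (3) is a conic system in the decision and the auxiliary variables jointly. A finite-dimensional formula for the worst-case probability, which is the starting point in [8], now follows from the theorem.

**Corollary 1** (Worst-Case Probability). *Assume (D′), (S′), (A) and (T). If $u(x)>0$, then the infimum in (PCC) equals $\max\{0,1-V(x)\}$, where $V(x)$ is the supremum of $\sum_{i\in\mathcal I}t_i^\top\chi_i/u_i(x)$ over all splittings. Otherwise, the infimum is $0$.*

**Example 1** (Mean Information). *Let $\Xi=\mathbb R^m_+$, $\mu>0$ and $\ell=0$, and let $T$ be the identity matrix. Every splitting satisfies $t_i^\top\chi_i\le\mu_i$, and the splitting with $\chi_0=0$ and $\chi_i=\mu_it_i$ attains all of these bounds. Hence (PCC) holds if and only if $u(x)>0$ and $\sum_{i\in\mathcal I}\mu_i/u_i(x)\le\epsilon$. For $m=1$, this expresses the sharpness of Markov's inequality.*

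**Remark 1** (Weak Chance Constraints). *Suppose that $u(x)>0$. The unsafe atoms constructed in the proof of Proposition 1 then satisfy $t_i^\top\xi>u_i(x)$. Thus (2) already follows from the weak constraint $\inf_{\mathbb P\in\mathcal P}\mathbb P[T\tilde\xi\le u(x)]\ge1-\epsilon$, and the weak and strict constraints are equivalent at $x$. Positivity cannot be dropped, as the case $T=0$, $u(x)=0$ shows.*

## Appendix: Proofs

We write $u_i$ for $u_i(x)$. The only result we import is the supporting hyperplane theorem [3, Proposition 1.5.1]: *if $\mathcal C\subseteq\mathbb R^N$ is nonempty and convex and $z\notin\operatorname{int}\mathcal C$, then some $y\ne0$ satisfies $y^\top c\ge y^\top z$ for all $c\in\mathcal C$.* The set $\mathcal C$ need not be closed. If $\mathcal C$ is a cone containing the origin, then scaling $c$ and setting $c=0$ show that

$$y^\top c\ \ge\ 0\ \ge\ y^\top z\qquad\forall c\in\mathcal C. \tag{4}$$

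**Proof of Lemma 1.** The atoms $\chi_i/p_i$ lie in the cone $\Xi$. The mean of the distribution is $\sum_i\chi_i=\mu$. By homogeneity, its expected dispersion is $\sum_ip_i\,d(\chi_i/p_i)=\sum_id(\chi_i)\preceq_{\mathcal D}\sigma$. $\square$

**Proof of Proposition 1.** Suppose that $u_j\le0$ for some $j\in\mathcal I$, so that the origin is unsafe. Apply Lemma 1 to the trivial splitting, with weights such that $p_j>\epsilon$. The resulting distribution places mass greater than $\epsilon$ at the origin, contradicting (PCC). Hence $u>0$.

Now fix a splitting, and set

$$s_i=\frac{t_i^\top\chi_i}{u_i}\quad(i\in\mathcal I),\qquad\mathcal J=\{i\in\mathcal I:s_i>0\},\qquad s=\sum_{i\in\mathcal J}s_i.$$

It suffices to show that $s\le\epsilon$. If not, choose $q$ with $\epsilon<q<\min\{s,1\}$. Let $p_i=qs_i/s$ for $i\in\mathcal J$, and divide the remaining mass $1-q$ equally among the indices in $\mathcal I_0\setminus\mathcal J$, a set that contains $0$. All weights are positive, and

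$$t_i^\top(\chi_i/p_i)=(s/q)\,u_i>u_i\qquad\forall i\in\mathcal J.$$

The distribution of Lemma 1 thus assigns probability at least $q>\epsilon$ to the unsafe scenarios, again contradicting (PCC). $\square$

**Proof of Theorem 1.** For $\tau_i\ge0$, the last constraint in (3) is equivalent to $\tau_iu_i\ge1$, because $(\tau_i+u_i)^2-(\tau_i-u_i)^2=4\tau_iu_i$.

*(a) ⇒ (b).* This is Proposition 1.

*(b) ⇒ (c).* Set $a_0=0$ and $a_i=t_i/u_i$ for $i\in\mathcal I$. In this part, all sums and families range over $i\in\mathcal I_0$. Let $\mathcal C$ be the set of all points

$$\Big(\sum_i\chi_i,\ \ \sum_i\eta_i,\ \ (\chi_i-\zeta_i)_i,\ \ \sum_ia_i^\top\chi_i-r\Big)\quad\text{with}\quad\chi_i\in\Xi,\ \ (\zeta_i,\eta_i)\in\operatorname{epi}(d),\ \ r\ge0.$$

As a linear image of a product of convex cones, $\mathcal C$ is a convex cone, and it contains the origin. If such a point equals $(\mu,\sigma,0,v)$, then $\zeta_i=\chi_i$ for all $i$, so $(\chi_i)_i$ is a splitting and (b) gives $v\le\epsilon$. Therefore $z=(\mu,\sigma,0,\epsilon)$ is not an interior point of $\mathcal C$.

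Write the nonzero vector in (4) as $y=(-\beta,\gamma,(\nu_i)_i,-\rho)$. The two inequalities in (4) become

$$\sum_i(\nu_i-\beta-\rho a_i)^\top\chi_i+\sum_i\big(\gamma^\top\eta_i-\nu_i^\top\zeta_i\big)+\rho r\ \ge\ 0\ \ge\ \sigma^\top\gamma-\mu^\top\beta-\rho\epsilon.$$

Varying one of the blocks $\chi_i$, $(\zeta_i,\eta_i)$, $r$ at a time, with the others set to zero, we obtain

$$\nu_i-\beta-\rho a_i\in\Xi^*,\qquad(-\nu_i,\gamma)\in\operatorname{epi}(d)^*,\qquad\rho\ge0,\qquad\sigma^\top\gamma-\mu^\top\beta\le\rho\epsilon \tag{5}$$

for all $i\in\mathcal I_0$. Moreover, $\gamma\in\mathcal D^*$ because $\{0\}\times\mathcal D\subseteq\operatorname{epi}(d)$.

Suppose that $\rho=0$. Then

$$0\ \ge\ \sigma^\top\gamma-\mu^\top\beta\ =\ \gamma^\top\big(\sigma-d(\mu)\big)+\big(\gamma^\top d(\mu)-\nu_0^\top\mu\big)+(\nu_0-\beta)^\top\mu.$$

The three terms on the right are nonnegative, so they all vanish. A linear function that is nonnegative on a set and vanishes at an interior point is zero. By (A), the first and third terms therefore give $\gamma=0$ and $\beta=\nu_0$. Now $(-\nu_i,0)\in\operatorname{epi}(d)^*$ means that $\nu_i^\top\zeta\le0$ for all $\zeta\in\mathbb R^k$, so every $\nu_i$ vanishes. This contradicts $y\ne0$.

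We may thus scale $y$ so that $\rho=1$. Then (5) shows that (3) holds with $\tau_i=1/u_i$.

*(c) ⇒ (a).* Let $h(\xi)=\gamma^\top d(\xi)-\beta^\top\xi$. Since $(\xi,d(\xi))\in\operatorname{epi}(d)$, the dual cone constraints in (3) imply, for all $\xi\in\Xi$ and $i\in\mathcal I$, that

$$h(\xi)\ge(\nu_0-\beta)^\top\xi\ge0\qquad\text{and}\qquad h(\xi)\ge(\nu_i-\beta)^\top\xi\ge\tau_it_i^\top\xi.$$

If $\xi$ is unsafe, then the second chain gives $h(\xi)\ge\tau_iu_i\ge1$ for some $i$. Markov's inequality and $\gamma\in\mathcal D^*$ now yield

$$\mathbb P[\tilde\xi\text{ is unsafe}]\ \le\ \mathbb E_{\mathbb P}[h(\tilde\xi)]\ \le\ \sigma^\top\gamma-\mu^\top\beta\ \le\ \epsilon\qquad\forall\,\mathbb P\in\mathcal P,$$

which is (PCC). $\square$

**Proof of Corollary 1.** Let $W\in[0,1]$ be the supremum over $\mathcal P$ of the probability of the unsafe scenarios, so that the infimum in (PCC) is $1-W$. If some $u_i\le0$, then Theorem 1 shows that $W>\epsilon$ for every $\epsilon\in[0,1)$, and hence $W=1$. If $u>0$, then the trivial splitting gives $V(x)\ge0$. For every $\epsilon\in[0,1)$, Theorem 1 shows that $W\le\epsilon$ if and only if $V(x)\le\epsilon$. Hence $W=\min\{1,V(x)\}$. $\square$
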